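\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{The minimal order of plant-side attack detectors for linear remote controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how large a detector at the plant must be in order to expose every attack that alters the action of a remote linear time-invariant controller. The detector knows the reference, must stay silent under arbitrary plant faults, and faces a computationally unbounded attacker over an unbounded horizon. Without randomness, its order is at least the McMillan degree $n$ of the controller, so the plant could as well run the controller itself. With private randomness and $q$ auxiliary scalar signals, the minimal order is the $(q+1)$th largest of the numbers $\nu_i^{1/j}$, $j\ge1$, up to factors depending only on $q$ and the number of control inputs. Here the $\nu_i$ are the observability indices of the controller. For one control input, the minimal order plus $q+1$ lies within absolute constant factors of $(q+1)n^{1/(q+1)}$. The upper bounds are attained by a periodic linear residual generator that needs no shared key, tolerates a compromised control station, and rejects the first false input before it is applied. The lower bounds hold in two settings. For real signals, they cover real-analytic architectures whose detector only listens and fails with probability at most $1/2$. Over a sufficiently large finite field $\F$, they cover all interactive detectors that fail with probability at most $|\F|^{-1/2}$, including those that keep a pre-shared key in their memory.
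\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a cyber-physical control system (CPCS), the control law often runs on a remote station, because the device at the plant is too small to run it. The plant then applies inputs that it has not computed and that have crossed an exposed network. An attacker who knows the plant model can alter these inputs and correct the returned measurements so that the station sees nominal data \cite{Smith,Teixeira}. Such stealthy attacks have motivated many additions to the classical observer-based detector, among them watermarking \cite{Mo} and message authentication \cite{Wolleswinkel}.

A structural answer was given by Ding et al.\ \cite{Ding} and developed by Li, Ding, Zhong, Zhao and Shi \cite{Li}. Let $K=-X^{-1}Y$ be a left coprime factorization of the controller. The \emph{input residual} $r_u=Xu^a+Yy$, formed at the plant from the received input and the true output, is unaffected by plant faults. It is nonzero exactly when an attack is \emph{actuable}, that is, when it changes the behavior of the plant. On this basis, \cite{Li} proposes a two-site architecture that detects faults and attacks simultaneously and tells them apart.

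There is a difficulty. A realization of $[X\ \,Y]$ has at least as many states as the controller. A plant-side device that can run it has little need for a remote controller. The use of the architecture for large controllers therefore depends on the following question: \emph{can the plant check a dynamic controller with far fewer states than it takes to run it, and how few?}

The control literature has not settled this question. Minimal-order residual generators are known for prescribed faults \cite{Frisk}, but an attacker is free to pick a direction that such a generator misses. Cheon et al.\ \cite{Cheon} verify the matrix-vector products and state updates of a linear controller with less arithmetic than recomputation. Stabile et al.\ \cite{Stabile} hide decoy computations among encrypted ones and pass the whole controller state through the plant side in every sample. Schlor and Allg\"ower \cite{Schlor} use challenge signals hidden by encryption for dynamic controllers. To our knowledge, neither the minimal order of the detector nor its dependence on the additional network traffic is known.

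The closest results come from the checking of untrusted memories. Blum et al.\ \cite{Blum} check stacks and queues on-line, without cryptographic assumptions, by a hierarchy of random fingerprints. A queue of fixed length is the controller $z^{-n}$, and our construction extends their idea to all linear controllers. It also uses the random linear test of Freivalds \cite{Freivalds} and a nonuniform partition of the impulse response, familiar from low-latency convolution \cite{Gardner}. For random-access memories, Naor and Rothblum \cite{Naor} show that trusted space times query complexity is $\Omega(n)$ against unbounded attackers, and Boyle et al.\ \cite{Boyle} prove lower bounds under computational security. These bounds rely on the freedom to choose addresses, which a fixed controller does not offer. Our lower bound combines two other ideas: a forgery succeeds unless the transcript reveals information about the secret \cite{Maurer}, and information flows on different time scales can be added \cite{Patrascu,Clifford}.

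The objective of this paper is to determine the minimal order. Let the controller have McMillan degree $n$ and observability indices $\nu_1,\dots,\nu_p$, and let $q$ auxiliary scalars be transmitted per sample. We treat an analog model (real-analytic maps, a detector that only listens) and a digital model (a large finite field, arbitrary interaction and keys), both defined in Subsection \ref{ss:problem}. The contributions are:
\begin{itemize}
\item A periodic linear input residual generator whose order falls to successive roots of the $\nu_i$ as auxiliary signals are added. It uses one private random number and remains reliable if the station is compromised (Theorem \ref{th:upper});
\item A digital implementation whose total storage, arithmetic and traffic are all $O(\log n)$ for fixed input and output dimensions (Corollary \ref{co:log});
\item A proof that order $n$ is necessary without randomness, whatever is transmitted (Theorem \ref{th:det});
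\item The main result: for every controller, the minimal order is the $(q+1)$th largest of the numbers $\nu_i^{1/j}$, up to factors depending only on $p$ and $q$ (Theorem \ref{th:main}). In the digital model, nonlinearity, interaction and stored keys therefore gain at most such a factor;
\item For equal indices, and in particular for one control input, the trade-off between order, traffic and alarm delay up to absolute constants (Theorem \ref{th:equal}).
\end{itemize}

\noindent\textbf{Notations}. $\F$ is $\R$ or a finite field, and $\lambda=\log_2|\F|$ in the latter case. All signals vanish for $k<0$. For a signal $\pi$, the symbol $\pi_{[t,k)}$ stands for $(\pi(t),\dots,\pi(k-1))$.

\section{Preliminaries and Problem Formulation}

\subsection{Configuration of the networked control system}

A strictly proper plant receives the input $u^a(k)\in\F^p$ and produces the measurement $y(k)\in\F^m$. Disturbances and faults are not restricted. Hence $y$ can be any sequence, and the plant model plays no further role. As in the first detection scheme of \cite[Sec.~V-A]{Li}, the reference is known on the plant side. We append it to $y$.

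The controller $K$ has the minimal realization
\begin{equation}
\begin{aligned}
x(k+1)&=A_Kx(k)+B_Ky(k),\qquad x(0)=0,\\
u(k)&=C_Kx(k)+D_Ky(k),
\end{aligned}\label{eq:K}
\end{equation}
with $x(k)\in\F^n$ and $n\ge1$. Under attack, the station is fed with $y^a=y+a_y$, and the plant receives the station's output corrupted by $a_u$. We call $u^a(k)$ \emph{false} if $u^a(k)\ne(Ky)(k)$, where $y$ is the true measurement.

\subsection{Kernel representation and input residual}

Let $\mathcal O_\ell$ be the matrix with block rows $C_K,C_KA_K,\dots,C_KA_K^{\ell-1}$. The observability indices $\nu_1,\dots,\nu_p\ge0$ are characterized by
\begin{equation}
\rho(\ell):=\operatorname{rank}\mathcal O_\ell=\sum_{i=1}^p\min\{\ell,\nu_i\},\qquad \ell\ge1.\label{eq:rho}
\end{equation}
They sum to $n$. We set $\nu=\max_i\nu_i$, and $\rho(\ell)=0$ for $\ell\le0$.

Over any field, $K=-\bar X^{-1}\bar Y$ with left coprime polynomial matrices, where $\bar X$ is row reduced with row degrees $\nu_i$ and row $i$ of $\bar Y$ has degree at most $\nu_i$ \cite{Forney,Kailath}. Dividing row $i$ by $z^{\nu_i}$ gives a pair $(X,Y)$ that is polynomial in $z^{-1}$, with $X(\infty)$ invertible. The input residual is
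\begin{equation}
r_u=Xu^a+Yy=X(u^a-Ky).\label{eq:ru}
\end{equation}
With $\zeta^a=(u^a,y)$, its components take the form
\begin{equation}
r_{u,i}(k)=\sum_{l\ge0}R_{i,l}\,\zeta^a(k-l),\qquad R_{i,l}=0\ \text{ for }l>\nu_i,\label{eq:rows}
\end{equation}
where $R_{i,l}\in\F^{1\times(p+m)}$. By \eqref{eq:ru}, the first false input occurs at the first instant with $r_u(k)\ne0$. If the station runs \eqref{eq:K} on $y^a$, then $r_u=Xa_u-Ya_y$. Thus the attacks that produce a false input are the actuable attacks of \cite[Sec.~IV-C]{Li}.

\subsection{Problem formulation}\label{ss:problem}

We write $\pi(k)$ for everything transmitted in sample $k$ of an attack-free run, and $\pi^a(k)$ for the corresponding data at the plant in an arbitrary run.

\begin{definition}[Analog architecture]\label{de:analog}
Let $\F=\R$. Besides $u(k)$, the station sends $\phi(k)\in\R^q$, a public real-analytic function of the measurements received up to time $k$. Thus $\pi=(y,u,\phi)$. A detector of order $s$ is a system
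\[
\xi(k+1)=f_k\big(\xi(k),\pi^a(k)\big),\qquad \xi(k)\in\R^s,
\]
with real-analytic $f_k$, together with an arbitrary rule that decides on an alarm from $(k,\xi(k),\pi^a(k))$. The initial state, the maps $f_k$ and the rule may depend measurably on a random element $\omega$, which is known only to the detector and is not counted in $s$.
\end{definition}

This class contains all linear time-varying residual generators with secret coefficients.

\begin{definition}[Digital architecture]\label{de:digital}
Let $\F$ be finite. In each sample, the plant side first sends $y(k)$. Then, on a fixed schedule, the station sends $u(k)$ and the two sides exchange a total of $q$ further symbols of $\F$, in either direction. Finally the plant side decides on an alarm. Between samples it retains only $\xi(k)\in\F^s$, and $s$ is its order. Both sides may use arbitrary time-varying rules and fresh private randomness. The station has unlimited memory, whose initial content may be correlated with $\xi(0)$.
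\end{definition}

This class allows challenges from the plant side and pre-shared keys. A key counts towards the order while it is stored.

In both models, the attacker knows the design, reads and replaces the transmitted data causally, and has unlimited computing power. It does not see $\omega$ or the private memories and randomness.

\begin{definition}\label{de:reliable}
An architecture is \emph{$(\varepsilon,d)$-reliable} if
\begin{itemize}
\item[(i)] almost surely, attack-free operation gives $u=Ky$ and no alarm, for all $y$;
\item[(ii)] for every $y$ and every attacker, the following event has probability at most $\varepsilon$: a first false input occurs at some time $k^*$, and no alarm is raised up to time $k^*+d$.
\end{itemize}
The least order of such an architecture with $q$ auxiliary signals is denoted by $s^*(q,d)$.
\end{definition}

Condition (i) says that a fault is never mistaken for an attack. The bound in (ii) covers the entire infinite horizon. For $d=0$, the alarm comes before the false input is applied. Unless stated otherwise, we take
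\begin{equation}
\begin{aligned}
&\text{analog:}&&0\le\varepsilon\le1/2,\\
&\text{digital:}&&\varepsilon=|\F|^{-1/2},\quad |\F|\ge\max\{8,(p\nu)^2\}.
\end{aligned}\label{eq:standing}
\end{equation}
The problem is to determine $s^*(q,d)$.

\section{Low-Order Input Residual Generators}\label{se:upper}

The construction rests on one observation. The part of \eqref{eq:rows} with lags of at least $L$ is known $L$ samples in advance. If the station announces it early, then $L$ consecutive announcements can be checked together, by one random linear combination, before any of them affects the plant.

\subsection{Splitting the input residual}

Fix integers $b\ge2$ and $0\le d<\nu$. Put $T_j=(d+1)b^j$ for $j\ge0$, and let $J$ be the largest $j$ with $T_j\le\nu$. Define
\[
L_0=0,\qquad L_j=T_j\ \ (j\ge1),\qquad \Delta_j=L_{j+1}-L_j.
\]
With $\zeta=(u,y)$ denoting the attack-free data, the station transmits the tails
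\begin{equation}
\phi_{ij}(k)=\sum_{l\ge0}R_{i,L_j+l}\,\zeta(k-l)\label{eq:tails}
\end{equation}
for all pairs $(i,j)$ with $j\ge1$ and $T_j\le\nu_i$. Let $\phi^a_{ij}$ be the received signals, and set $\phi^a_{ij}=0$ for all other pairs, including $j=0$. For $0\le j\le J$, define the \emph{partial residuals}
\begin{multline}
e_{ij}(k)=\sum_{l=0}^{\Delta_j-1}R_{i,L_j+l}\,\zeta^a(k-l)\\
+\phi^a_{i,j+1}(k-\Delta_j)-\phi^a_{ij}(k).\label{eq:partial}
\end{multline}

\begin{lemma}\label{le:split}
In attack-free operation all $e_{ij}$ vanish. For arbitrary received data,
\begin{equation}
r_{u,i}(k)=\sum_{j=0}^Je_{ij}(k-L_j).\label{eq:split}
\end{equation}
\end{lemma}

\begin{proof}
For a pair that is not transmitted, the right side of \eqref{eq:tails} is zero. For $j=0$ it is the attack-free residual, and otherwise all its coefficients vanish. Hence, without attack, \eqref{eq:tails} holds for all pairs, and splitting its sum at $l=\Delta_j$ gives $e_{ij}=0$.

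In the sum in \eqref{eq:split}, the auxiliary terms telescope to $\phi^a_{i,J+1}(k-L_{J+1})-\phi^a_{i0}(k)=0$. The remaining terms contain each lag $0,\dots,L_{J+1}-1$ of \eqref{eq:rows} once, and $L_{J+1}>\nu$.
\end{proof}

\subsection{The detection scheme}

The detector does not compute the individual partial residuals. It keeps only the partial sums of the tests in Algorithm \ref{al:det}.

\begin{algorithm}
\caption{Plant-side attack detection}\label{al:det}
\begin{enumerate}
\item Draw a private $\theta\in\F$ once, standard normal if $\F=\R$ and uniform otherwise.
\item For each level $j=0,\dots,J$ and each $k_0\in\{0,T_j,2T_j,\dots\}$, accumulate, as the data arrive, the test
\begin{equation}
r_{j,k_0}=\sum_{\tau=0}^{T_j-1}\sum_{i=1}^p\theta^{p\tau+i-1}e_{ij}(k_0+\tau).\label{eq:test}
\end{equation}
\item At time $k_0+T_j-1$, raise an alarm if $r_{j,k_0}\ne0$, and release the register.
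\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:upper}
Algorithm \ref{al:det} is, for given $\theta$, a periodic linear residual generator. It has order at most $(J+1)b+2$ and uses
\[
\#\{(i,j):\ j\ge1,\ (d+1)b^j\le\nu_i\}
\]
auxiliary signals. It is $(0,d)$-reliable over $\R$ and $(p\nu/|\F|,d)$-reliable over any finite field. These failure probabilities remain valid if the attacker controls the station and $y$ is generated in feedback.
\end{theorem}

\begin{proof}
By \eqref{eq:partial}, the test \eqref{eq:test} is a linear combination of the data at the times $k_0-\Delta_j,\dots,k_0+T_j-1$, with coefficients independent of $k_0$. Its partial sum occupies one register across $\Delta_j+T_j-1$ boundaries between samples. A test of level $j$ starts every $T_j$ samples, so at most $\Delta_j/T_j+1$ of them are open at any boundary. This number is $b$ for $j\ge1$ and $b+1$ for $j=0$. One more register holds $\theta$.

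Lemma \ref{le:split} excludes false alarms. To bound the failure probability, consider the run in which the alarm is disconnected. Its data do not depend on $\theta$, because the detector emits nothing, and they agree with the data of the actual run up to the first alarm. Condition on these data, and suppose that the first false input occurs at $k^*$. Then $r_u(k^*)\ne0$, so by \eqref{eq:split} some $e_{ij}(k^*-L_j)$ is nonzero. The test containing this entry ends no later than
\[
k^*-L_j+T_j-1\le k^*+d.
\]
That test is a nonzero polynomial in $\theta$ of degree less than $pT_j\le p\nu$. A failure requires $\theta$ to be one of its roots.
\end{proof}

\subsection{Implementation aspects}

The order, like the McMillan degree, counts states and not coefficients. The next result shows that the table of the $R_{i,l}$ need not be stored at the plant either.

\begin{corollary}\label{co:log}
Over a finite field there is a $(6p(m+p)\nu/|\F|,0)$-reliable architecture in which the plant side stores $O((m+p)\log2\nu)$ symbols in total, coefficients included. It needs $O(p(m+p)\log2\nu)$ field operations at the plant, and as many auxiliary symbols, per sample.
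\end{corollary}

\begin{proof}
Take $b=2$ and $d=0$. There are $J+1\le\log_22\nu$ levels. A test of level $j$ lasts at most $3T_j\le3\nu$ samples, and at most three per level are active in any sample. Fix $j$, and put $\eta_l=\sum_i\theta^{i-1}R_{i,L_j+l}$ for $0\le l<\Delta_j$ and $\eta_l=0$ otherwise. The coefficient of $\zeta^a(k_0+t)$ in \eqref{eq:test} is $\gamma_t=\sum_{\tau=0}^{T_j-1}\theta^{p\tau}\eta_{\tau-t}$. It satisfies
\[
\gamma_t=\theta^p\gamma_{t-1}+\eta_{-t}-\theta^{pT_j}\eta_{T_j-t},\qquad\gamma_{-\Delta_j}=0.
\]
The coefficients of the auxiliary signals are running powers of $\theta$. So a test needs $O(m+p)$ registers, and it reads at most $2p(m+p)$ table entries per sample.

Let the station send these entries. Over the life of a test they form a string of length at most $6p(m+p)\nu$, which is the same for all tests of the level. The detector evaluates at $\theta$, by Horner's rule, the polynomial whose coefficients are the received string. At the end of the test it raises an alarm if the value differs from the correct one. The correct values, the powers $\theta^{pT_j}$ and the registers of the tests that are open at time zero are loaded at commissioning.

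Consider the test singled out in the proof of Theorem \ref{th:upper}. If its string is correct, that proof applies. Otherwise the comparison succeeds only if $\theta$ is a root of a nonzero polynomial of degree less than $6p(m+p)\nu$.
\end{proof}

\begin{remark}[Simultaneous fault detection]
In attack-free operation, the output residual $r_y=\hat My-\hat Nu$ used for fault detection in \cite{Li} is a linear time-invariant function of $y$. It can be appended to the outputs of $K$ and computed by the station. Theorem \ref{th:upper}, with the indices of the extended system, then supplies the plant with a verified $r_y$. Neither residual requires a full observer at the plant.
\end{remark}

\begin{remark}[Inexact real arithmetic]
Suppose that rounding and channel errors keep $|e_{ij}(k)|\le\delta_0$ in attack-free operation. Replace the powers of $\theta$ by private independent weights, uniform on $[-1,1]$, and use the threshold $p\nu\delta_0$. There are no false alarms. When $|r_{u,i}(k)|$ first exceeds $\delta$, some term of \eqref{eq:split} exceeds $\delta/(J+1)$ in modulus. Conditioning on all other weights shows that its test is passed with probability at most $(J+1)p\nu\delta_0/\delta$.
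\end{remark}

\section{Analysis of Splicing Attacks}

We now turn to lower bounds. All attacks in this section have the same form. They forward the true data for some time, and then continue with the data of a different attack-free run.

\subsection{Architectures without randomness}

\begin{theorem}\label{th:det}
If an analog or digital architecture uses no randomness and is $(\varepsilon,d)$-reliable with $\varepsilon<1$, then $s\ge n$, for all $q$ and $d$.
\end{theorem}

\begin{proof}
By reachability, there are measurement sequences $y^\chi$, linear in $\chi\in\F^n$, that give $x(n)=\chi$ and vanish from time $n$ on. Suppose that $\chi\ne\chi'$ lead to the same $\xi(n)$. In the run with $y^\chi$, let the attacker deliver from time $n$ on the station's messages of the run with $y^{\chi'}$. The plant side behaves as in the latter run and never raises an alarm. It receives $C_KA_K^{k-n}\chi'$ in place of $C_KA_K^{k-n}\chi$, and by observability these differ for some $k$.

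Hence $\chi\mapsto\xi(n)$ is injective. This gives $s\ge n$, by counting if $\F$ is finite and by invariance of domain if $\F=\R$.
\end{proof}

A copy of the controller attains this bound. The size of the detector in \cite{Li} is thus unavoidable for deterministic designs.

\subsection{A common information measure}

To treat both models together, we assign a number $H(U)$ to each finite collection $U$ of variables of the attack-free run.
\begin{itemize}
\item In the analog model, $U$ is an analytic function of finitely many measurements once $\omega$ is fixed. Let $H_\omega(U)$ be the maximal rank of its Jacobian, and let $H(U)$ be the mean of $H_\omega(U)$.
\item In the digital model, let the $y(k)$ be independent, uniform on $\F^m$, and independent of all other randomness. Let $H(U)$ be the Shannon entropy to the base $|\F|$.
\end{itemize}
Put $H(U|P)=H(U,P)-H(P)$ and $I(U;W|P)=H(U|P)-H(U|W,P)$. In both models $H$ is monotone and submodular. In the analog model this follows by evaluating all Jacobians at a point where each has maximal rank. The conditional quantities are therefore nonnegative and obey the chain rules.

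We shall use three facts. First, $H(\xi(t))\le s$. Second, with $c:=\rho(1)+q\le p+q$,
\begin{equation}
m\le H\big(\pi(k)\,\big|\,\pi_{[t,k)}\big)\le m+c.\label{eq:rate}
\end{equation}
Indeed, $y(k)$ is independent of the past, and $u(k)-D_Ky(k)$ lies in the range of $C_K$.

For the third fact, fix $n\le t\le k$ and $\Delta>d$, and write
\begin{equation}
\begin{gathered}
V=\xi(t),\qquad P=\pi_{[t,k)},\qquad W=\pi_{[k,k+\Delta)},\\
Z=\mathcal O_{\Delta-d}\,x(k).
\end{gathered}\label{eq:vars}
\end{equation}
The free response $Z$ is a linear function of $W$, obtained by subtracting the forced response from the first $\Delta-d$ control inputs. Since $k\ge n$, the state $x(k)$ is a surjective linear function of the measurements. Hence $H(Z)=\rho(\Delta-d)$.

\subsection{The splicing lemma}

The next lemma gives a reliable architecture two options for each time window. Either the recent traffic $P$ already determines the free response, or the window spends some of the information that the detector had stored before $P$.

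\begin{lemma}\label{le:splice}
Every $(\varepsilon,d)$-reliable architecture satisfies
\begin{equation}
H(Z|P)\le\rho(\Delta-d)\big(\alpha+\beta\,I(V;W|P)\big),\label{eq:splice}
\end{equation}
where $(\alpha,\beta)=(0,1/(1-\varepsilon))$ in the analog model and $(\alpha,\beta)=(3/\lambda,3)$ in the digital model.
\end{lemma}

\begin{proof}[Proof for the analog model]
The variables $P,W,Z$ do not depend on $\omega$, and we may assume $H(Z|P)>0$. Let $\Omega_0$ be the set of $\omega$ for which the nonnegative integer $I_\omega(V;W|P)$ is zero. It suffices to show $\Pr(\Omega_0)\le\varepsilon$. For then $\beta I(V;W|P)\ge1$, and \eqref{eq:splice} follows from $H(Z|P)\le H(Z)$.

An analytic map has maximal rank outside a closed null set. By Fubini's theorem, there is $y^0\in\R^{m(k+\Delta)}$ at which $P$, $(P,Z)$, $(P,W)$ and, for almost every $\omega$, also $(P,V)$ and $(P,V,W)$ have maximal rank. Near $y^0$, the set
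\[
\mathcal Y=\{y:\ P(y)=P(y^0)\}
\]
is a manifold on which $Z$ has positive rank. Hence there are points $y^\iota\in\mathcal Y$, $\iota\ge1$, converging to $y^0$, with $Z(y^\iota)\ne Z(y^0)$. Since $P$ and $Z$ depend only on measurements before time $k$, we may let $y^\iota$ agree with $y^0$ from time $k$ on.

Attack number $\iota$ acts on the run with measurements $y^0$. It forwards all data before time $k$ and then delivers the $u$- and $\phi$-components of $W(y^\iota)$. The detector thus sees $W(y^\iota)$ in the window, and one of the first $\Delta-d$ inputs in it is false.

Take $\omega\in\Omega_0$ outside the exceptional null set. On $\mathcal Y$ near $y^0$, the maps $V$ and $W$ have constant ranks $r_1$ and $r_2$, and $(V,W)$ has rank $r_1+r_2$. By the constant rank theorem, $V$ and $W$ map a neighborhood of $y^0$ in $\mathcal Y$ into submanifolds $\mathcal N_1$ and $\mathcal N_2$ of dimensions $r_1$ and $r_2$. So $(V,W)$ is a submersion into $\mathcal N_1\times\mathcal N_2$, and its image is open there. For all large $\iota$ there is therefore a $y'$ with
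\[
V(y')=V(y^0),\quad P(y')=P(y^0),\quad W(y')=W(y^\iota).
\]
The first two equalities imply that the attack-free run with $y'$ has the same $\xi(k)$ as the attacked run. By the third, the two runs present the same data in the window. Hence the attacked run has no alarm before time $k+\Delta$.

Each attack succeeds with probability at most $\varepsilon$. Fatou's lemma now gives $\Pr(\Omega_0)\le\varepsilon$.
\end{proof}

\begin{proof}[Proof for the digital model]
In this proof, information is measured in bits, and $\bar I=\lambda I(V;W|P)$ denotes the conditional mutual information in bits. Let $\mu$ be the attack-free law, and list the symbols of $W$ in order of transmission as $W_1,W_2,\dots$.

The attacker forwards all data before time $k$. It then disconnects the station and draws each station symbol $W_l$ from $\mu(\cdot\,|P,W_{<l})$, choosing arbitrarily if this law is undefined. Let $\mu^a$ be the resulting law of $(V,P,Z,W)$. Here $Z$ is the true free response, and $W$ takes a special value if an alarm occurs in the window. The law of $(V,P,Z)$ is the same under $\mu$ and $\mu^a$.

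From time $t$ on, the plant side acts only on $V$, the transcript since $t$, and its fresh private randomness. Conditioning on a transcript constrains this randomness only through the plant side's own outputs. Given $V$ and the transcript, it is therefore independent of the history before $t$ and of the other party, and so of $Z$. Consequently, if $\mu(w|V,P)>0$, then
\begin{align*}
\mu(w|V,P)&=\Gamma(w,V,P)\prod_l\mu(w_l|V,P,w_{<l}),\\
\mu^a(w|V,P,Z)&=\Gamma(w,V,P)\prod_l\mu(w_l|P,w_{<l}).
\end{align*}
The products run over the station symbols. The common factor $\Gamma$ collects the conditional probabilities of the measurements, of the plant side's symbols, and of its decisions not to raise an alarm.

Define $\tilde\mu$ by drawing $(V,P,Z)$ from $\mu$ and then $W$ from $\mu(\cdot\,|V,P)$, ignoring $Z$. The two factorizations and the chain rule bound the relative entropy:
\begin{equation}
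D(\tilde\mu\,\|\,\mu^a)=\sum_l\mathrm E_\mu\log_2\frac{\mu(W_l|V,P,W_{<l})}{\mu(W_l|P,W_{<l})}\le\bar I.\label{eq:kl}
\end{equation}
Let $Z'$ be the free response read off from $W$, and let $E$ be the event that there is no alarm and $Z'\ne Z$. Reliability, averaged over $y$, gives $\mu^a(E)\le2^{-\lambda/2}$. Put $\delta=\tilde\mu(E)$. The data processing inequality \cite{Cover} and \eqref{eq:kl} give
\[
\delta\lambda/2-1\le\bar I.
\]
Under $\tilde\mu$ there is no alarm, and $Z'$ is independent of $Z$ given $(V,P)$. With $\rho=\rho(\Delta-d)\ge1$, Fano's inequality yields
\[
\lambda H(Z|V,P)\le1+\delta\rho\lambda\le1+2\rho(1+\bar I).
\]
Under $\mu$, the variable $Z$ is a function of $W$, so $\lambda I(Z;V|P)\le\bar I$. Adding the last two bounds gives $\lambda H(Z|P)\le3\rho(1+\bar I)$, which is \eqref{eq:splice}.
\end{proof}

\begin{remark}
If the maps $\phi$ and $f_k$ of an analog architecture are linear, then $\mathcal Y$ is an affine space and the product structure in the proof is global. The false input can then be made arbitrarily large. For nonlinear maps, the proof gives a nonzero deviation that may be small.
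\end{remark}

\section{The Minimal Order}

\subsection{An inequality between time scales}

To remove the dependence on time, let $\operatorname{Lim}_t$ be a Banach limit, that is, a positive shift-invariant linear functional on bounded sequences that extends the ordinary limit. Define
\begin{align*}
H_\ell&=\operatorname{Lim}_tH\big(\pi_{[t,t+\ell)}\big)-m\ell,\\
I_\ell&=\operatorname{Lim}_tI\big(\xi(t);\pi_{[t,t+\ell)}\big).
\end{align*}

\begin{lemma}\label{le:scales}
For an $(\varepsilon,d)$-reliable architecture of order $s$, the sequence $I_\ell$ is nondecreasing with values in $[0,s]$. The increments $g_\ell=H_{\ell+1}-H_\ell$ are nonincreasing with values in $[0,c]$, and $H_0=0$. For $\ell\ge0$, $\Delta\ge1$ and $0\le\bar\rho\le\rho(\Delta-d)$,
\begin{equation}
H_\Delta+H_\ell-H_{\ell+\Delta}\ge\bar\rho\,\big(1-\alpha-\beta(I_{\ell+\Delta}-I_\ell)\big).\label{eq:key}
\end{equation}
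\end{lemma}

\begin{proof}
The claims on $I_\ell$ follow from the chain rule and $H(\xi(t))\le s$. Next,
\[
g_\ell=\operatorname{Lim}_tH\big(\pi(t+\ell)\,\big|\,\pi_{[t,t+\ell)}\big)-m.
\]
This lies in $[0,c]$ by \eqref{eq:rate}. It is nonincreasing by submodularity and shift invariance.

Take $k=t+\ell$ in \eqref{eq:vars}. The left side of \eqref{eq:key} is $\operatorname{Lim}_tI(P;W)$. It is nonnegative, so it suffices to treat $\Delta>d$ and $\bar\rho=\rho(\Delta-d)$. In that case
\[
I(P;W)\ge I(P;Z)=\bar\rho-H(Z|P).
\]
Insert \eqref{eq:splice} and use $\operatorname{Lim}_tI(V;W|P)=I_{\ell+\Delta}-I_\ell$.
\end{proof}

The total increase of $I_\ell$ is at most $s$. So for a small detector, \eqref{eq:key} forces the traffic to repeat the free response on every time scale. The network has room for only $c$ such repetitions per sample. The two theorems below count them in two different ways.

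\subsection{General controllers}

\begin{definition}
The number $\sigma_q$ is the $(q+1)$th largest, counted with multiplicity, of the numbers $\nu_i^{1/j}$ with $1\le i\le p$ and $j\ge1$.
\end{definition}

\begin{theorem}\label{th:main}
Given any controller \eqref{eq:K} and any $q\ge0$, let $S=\lfloor\sigma_q\rfloor$ and assume \eqref{eq:standing}. In the analog model,
\[
\frac{(1-\varepsilon)(S-p-q-1)}{p}\le s^*(q,0)\le(q+1)(S+1)+2.
\]
In the digital model with $\lambda\ge6(p+q+1)$,
\[
\frac{S-2(p+q+1)}{6p}\le s^*(q,0)\le(q+1)(S+1)+2.
\]
In both cases, $s^*(q,0)/\sigma_q$ lies between positive constants that depend only on $p$ and $q$.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem \ref{th:upper} with $d=0$ and $b=S+1\ge2$. Since $b>\sigma_q$, at most $q$ pairs $(i,j)$ with $j\ge1$ satisfy $b^j\le\nu_i$. The largest index alone accounts for $J$ of them, so $J\le q$. In the digital model, $p\nu/|\F|\le\varepsilon$ by \eqref{eq:standing}.

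For the lower bound we may assume $S\ge2$. By the definition of $\sigma_q$, we can select $q+1$ pairs $(i,j)$ with $j\ge1$ and $S^j\le\nu_i$. Let $n_j$ be the number of selected pairs with second entry $j$, and put $n_0=\rho(1)$. By \eqref{eq:rho},
\[
n_j\le p,\qquad n_jS^j\le\rho(S^j),\qquad\sum_{j\ge0}n_j=c+1.
\]
Apply \eqref{eq:key} with $\Delta=S^j$ and $\bar\rho=n_j\Delta$. Summing over $\ell=\Delta,2\Delta,\dots,(S-1)\Delta$ and dividing by $\Delta$ gives
\begin{multline*}
S\left(\frac{H_{S^j}}{S^j}-\frac{H_{S^{j+1}}}{S^{j+1}}\right)\\
\ge n_j(S-1)(1-\alpha)-\beta p\,(I_{S^{j+1}}-I_{S^j}).
\end{multline*}
Now sum over $j$, from zero to the largest selected value. Both differences telescope. Since $H_1\le c$ and $H_\ell\ge0$, we obtain
\[
Sc\ge(c+1)(S-1)(1-\alpha)-\beta ps,
\]
and hence
\[
\beta ps\ge S\big(1-(c+1)\alpha\big)-(c+1).
\]
Here $c+1\le p+q+1$. In the analog model $\alpha=0$, and in the digital model $(c+1)\alpha\le1/2$. This proves both lower bounds.

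Finally, \eqref{eq:key} with $\ell=0$ and $\Delta=\bar\rho=1$ gives $\beta I_1\ge1-\alpha>0$. Hence $s\ge1$, which absorbs the additive terms and proves the last statement.
\end{proof}

\begin{example}
The repetitive controller $K=1/(z^n-1)$ has McMillan degree $n$. Let $n=999\,999$, and consider the analog model with $\varepsilon=0$. Without auxiliary signals, at least $n-2$ states are needed. With one auxiliary signal the minimal order lies between $996$ and $2002$, and with two it lies between $95$ and $302$. With five, $62$ states suffice.
\end{example}

\begin{example}
Let $(\nu_1,\nu_2)=(N^6,N^4)$. For $q=0,\dots,5$, the minimal order grows like $N^6$, $N^4$, $N^3$, $N^2$, $N^2$ and $N^{3/2}$, respectively. The fourth auxiliary signal gains at most a constant factor, however the signals are coded across the two channels.
\end{example}

\subsection{Order, traffic and alarm delay}

The constants in Theorem \ref{th:main} depend on $q$. When the indices are equal, a finer summation of \eqref{eq:key} removes this dependence and also covers delayed alarms.

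\begin{theorem}\label{th:equal}
Let $\nu_1=\dots=\nu_p=\nu$, let $q=\kappa p$ with an integer $\kappa\ge0$, and let $0\le d<\nu$. Put
\[
\sigma=\Big(\frac{\nu}{d+1}\Big)^{1/(\kappa+1)}.
\]
Under \eqref{eq:standing}, both models satisfy
\[
\frac{(\kappa+1)\,\sigma}{1000}\le s^*(q,d)+\kappa+1\le5(\kappa+1)\,\sigma.
\]
\end{theorem}

\begin{proof}
Theorem \ref{th:upper} with $b=\lfloor\sigma\rfloor+1$ has $J\le\kappa$. It uses $pJ\le q$ auxiliary signals and has order at most $(\kappa+1)(\sigma+1)+2$. Since $\sigma\ge1$, the upper bound follows.

For the lower bound, let $S\ge1$ be an integer. Sum \eqref{eq:key}, with $\bar\rho=\rho(\Delta-d)\le p\Delta$, over $\ell=S\Delta,(S+1)\Delta,\dots,(2S-1)\Delta$, and divide by $S\Delta^2$. Since $H_{2S\Delta}-H_{S\Delta}\ge S\Delta\,g_{2S\Delta-1}$, we get
\begin{multline}
\frac{H_\Delta-\Delta\,g_{2S\Delta-1}}{\Delta^2}+\frac{\beta p}{S}\,\frac{I_{2S\Delta}-I_{S\Delta}}{\Delta}\\
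\ge(1-\alpha)\frac{\rho(\Delta-d)}{\Delta^2}.\label{eq:three}
\end{multline}
We sum each of the three terms over $\Delta\ge1$.

The first term is linear in $(g_\ell)$ and vanishes for a constant sequence. By Lemma \ref{le:scales}, $(g_\ell)$ is a constant plus a nonnegative combination, of total weight at most $c$, of the sequences $\mathbf 1\{\ell<L\}$ with $L\ge1$. For such a sequence all summands are nonnegative, and their sum is
\[
\sum_{L/(2S)<\Delta\le L}\frac1\Delta+\sum_{\Delta>L}\frac L{\Delta^2}\le(1+\ln2S)+1.
\]
So the first term sums to at most $c(2+\ln2S)$.

In the second term, the increment $I_{\ell+1}-I_\ell$ occurs with weight $1/\Delta$ for $\ell/(2S)<\Delta\le\ell/S$. If $\Delta'$ is the smallest such integer, there are at most $\Delta'$ of them, so these weights sum to at most one. The second term therefore sums to at most $\beta ps/S$.

For the third term, note that $\alpha\le1$ and
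\[
\sum_{\Delta\ge1}\frac{\rho(\Delta-d)}{\Delta^2}\ge p\sum_{\Delta=d+1}^{\nu}\frac{\Delta-d}{\Delta^2}\ge p\Big(\ln\frac{\nu}{d+1}-1\Big).
\]

Now choose $S=\lfloor\beta s/(\kappa+1)\rfloor+1$ and divide the sum of \eqref{eq:three} by $c=p(\kappa+1)$. The result is
\[
3+\ln2S\ge(1-\alpha)\ln\sigma-1,
\]
that is, $S\ge\sigma^{1-\alpha}/(2e^4)$. By \eqref{eq:standing}, we have $\sigma^\alpha\le\nu^\alpha\le2^{3/2}$ and $\beta\le3$. Therefore
\[
3(s+\kappa+1)\ge(\kappa+1)S\ge(\kappa+1)\,\sigma/309.\qedhere
\]
\end{proof}

\begin{corollary}\label{co:sum}
For every controller with one control input and McMillan degree $n\ge2$, and in both models under \eqref{eq:standing},
\[
\min_{q\ge0}\big(s^*(q,0)+q+1\big)=\Theta(\log n),
\]
with absolute constants.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:equal} with $p=1$. We have $(q+1)n^{1/(q+1)}\ge e\ln n$ for all $q$, and $n^{1/(q+1)}<2$ for $q=\lfloor\log_2n\rfloor$.
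\end{proof}

\section{Conclusions}

We have determined the order of the smallest plant-side detector that exposes all actuable attacks on a linear remote controller, in an analog and a digital model and up to the factors stated. Three regimes appear. A deterministic detector needs the McMillan degree of the controller. Private randomness lowers this to the largest observability index. Auxiliary signals then replace the indices by their successive roots, until order and traffic are both logarithmic. The two-site detection architecture of \cite{Li} can therefore be used with controllers that are exponentially larger than the device at the plant, and the nominal control law stays unchanged.

The results have three limits. The lower bounds concern exact agreement with the control law, so they do not exclude savings from model reduction when a deviation is tolerated. They assume an unbounded attacker, so they do not apply to schemes that are only computationally secure. Finally, if the reference is generated at the station and merely transmitted, the detector certifies the control law relative to the received reference and does not authenticate the reference itself.

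\end{document}
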